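# A Short Proof of the Branch-and-Bound Size Bounds for Integer Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Krishnamoorthy's bounds on the number of nodes that linear programming-based branch-and-bound (B&B), branching on single variables and using no cuts, needs to prove an equality-constrained integer knapsack infeasible. Rounding one coordinate of suitable LP solutions produces integer points that must lie in different leaves. Counting these points gives the lower bounds with their original constants, and shows that the tree is exponentially large in the worst case.

**Keywords:** integer programming, knapsack problem, branch-and-bound proofs.

## 1 Introduction

Branch-and-bound (B&B) can be slow even on integer programs with a single constraint. Jeroslow [6] gave a 0–1 equation that requires exponentially many nodes, and Chvátal [4] found 0–1 knapsacks that are hard for a wider class of algorithms.

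Krishnamoorthy [9] treated general integer variables, with B&B branching on one variable at a time and using no cuts. He bounded the size of the tree from both sides for an infeasible knapsack equation in $n\ge2$ variables. He then deduced a lower bound of order $M^{n-1}$ when the coefficients have the form $pM+r$, with $M$ large, and the right-hand side is the Frobenius number. His proof sets up a recursion for the number of nodes and solves it by induction on $n$, using integral estimates for power sums. It finishes by invoking a bound of Aardal and Lenstra [2] on the Frobenius number.

The closest other result is due to Krishnamoorthy and Pataki [10]. They bound the tree from below when infeasibility is certified by one disjunction $px\le t\ \vee\ px\ge t+1$ with $p$ positive and integral. That result covers decomposable instances, but does not give the bounds of [9] for an arbitrary infeasible knapsack.

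We prove the bounds of [9] with no recursion and no estimates of power sums. Give integer values to all variables but the one of smallest weight, solve the equation for that variable, and round it. Distinct points obtained in this way lie in distinct leaves, and the volume of a simplex bounds their number from below. The proof applies to every choice of branching variables and LP solutions, and it uses no outside result.

The ingredients have precedents. Exhibiting points that cannot share a leaf is the hiding set method of Kaibel and Weltge [7], which Gläser and Pfetsch [5] applied to B&B. Our points are integer analogues of the minimal true and maximal false points of a monotone Boolean function, each of which is well known to need its own leaf in a decision tree. The volume estimate is classical [3], and the gap argument in Section 5 is the idea behind the Frobenius bounds in [2, 10]. What we contribute is the shorter proof that results from combining them.

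## 2 Linear programming-based branch-and-bound

Let $P\subseteq\mathbb{R}^n_+$ be a polytope with no integer point. The algorithm BBIPFeas of [9] starts with $P$ as the root node. An empty node is pruned. At a nonempty node, the algorithm picks a point of the node and a coordinate $x_i$ whose value $\xi$ at that point is fractional. It then creates children by one of two rules.

- *Binary branching* creates two children by adding $x_i\le\lfloor\xi\rfloor$ and $x_i\ge\lceil\xi\rceil$, respectively.
- *Integer branching* [1] creates a child $x_i=j$ for each integer $j$ between the minimum and the maximum of $x_i$ over the node. There may be no such $j$.

The tree is finite, since $P$ is bounded and no branching is repeated along a path. We write $\mathrm N$ for the number of its nodes, including the root. This number depends on the choices made (see Section 6), and our bounds hold for all choices.

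Under binary branching each node has the form $P\cap Q$ for a *box* $Q=\{x\mid l\le x\le u\}$. Here $0\le l\le u$, and the bounds are integers, except that entries of $u$ may be infinite. The box of the root is $\mathbb{R}^n_+$. A branching divides the integer points of a box between its two children. Hence *each point of $\mathbb{Z}^n_+$ lies in exactly one leaf box, and no leaf box meets $P$.*

## 3 An infeasible knapsack equation

Let $n\ge2$, let $a_0$ and $a_1\le\dots\le a_n$ be positive integers, and put $a=(a_1,\dots,a_n)$. We assume throughout that

$$P=\{x\in\mathbb{R}^n\mid ax=a_0,\ x\ge0\}\quad\text{contains no integer point.}\tag{1}$$

In particular, no $a_i$ divides $a_0$. When $\gcd(a_1,\dots,a_n)=1$ and $a_1>1$, the largest $a_0$ satisfying (1) is the *Frobenius number* $F(a)$.

The lower bounds are expressed through

$$Y=\{(y_2,\dots,y_n)\in\mathbb{Z}^{n-1}_+\mid a_2y_2+\dots+a_ny_n\le a_0\},\qquad V=\frac{a_0^{\,n-1}}{(n-1)!\,a_2\cdots a_n}.$$

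The number $V$ is the volume of the simplex $\{w\in\mathbb{R}^{n-1}_+\mid a_2w_2+\dots+a_nw_n\le a_0\}$. Rounding down a point of this simplex gives a point of $Y$, so the unit cubes $y+[0,1)^{n-1}$ with $y\in Y$ cover it. Thus

$$|Y|\ge V.\tag{2}$$

For $y\in Y$ there is a unique $s\ge0$ with $(s,y)\in P$, and $s$ is fractional by (1). The two roundings $y^-=(\lfloor s\rfloor,y)$ and $y^+=(\lceil s\rceil,y)$ lie in $\mathbb{Z}^n_+$ and satisfy

$$a_0-a_1<ay^-<a_0<ay^+<a_0+a_1.\tag{3}$$

## 4 Branch-and-bound on the knapsack equation

For the upper bounds, put

$$m_i=\left\lceil\frac{a_0}{a_i}\right\rceil,\qquad B=m_1\cdots m_n,\qquad U=\frac{2^{n(n+1)/2}}{n!}\,\frac{a_0^{\,n}}{a_1\cdots a_n}.$$

Theorem 4.1 of [9] asserts, for $a_0\ge a_n$, that $4V\le \mathrm N\le 4a_0/a_n+4U$ under binary branching and that $V\le\mathrm N\le a_0/a_n+U$ under integer branching. The following theorem contains both assertions.

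**Theorem 4.1.** *Every run of BBIPFeas on an instance of (1) satisfies the following.*

1. *Under binary branching, $\mathrm N>4|Y|\ge4V$.*
2. *Under integer branching, $\mathrm N>|Y|\ge V$.*
3. *If $a_0\ge a_n$, then $\mathrm N<(n+2)B\le4U$ under binary branching, and $\mathrm N<B\le U$ under integer branching.*

**Proof of Statement 1:** Let $e_i$ be the $i$th unit vector. Call $x\in\mathbb{Z}^n_+$ *critical* if

$$a(x+e_i)>a_0\ \text{ for all } i,\qquad a(x-e_i)<a_0\ \text{ for all } i \text{ with } x_i>0.$$

**Lemma 4.2.** *A box that contains two distinct critical points meets $P$.*

*Proof:* Name the points $x$ and $x'$ so that $x_i>x'_i$ for some $i$. The box then contains $x-e_i$ and $x'+e_i$. Since $a(x-e_i)<a_0<a(x'+e_i)$, the segment joining these two points meets $P$. □

The $2|Y|$ points $y^-,y^+$ are critical by (3), because $a_1$ is the smallest coefficient. The point $m_ne_n$ is also critical. It differs from the others, since its last coordinate exceeds $a_0/a_n$. By the lemma, these points lie in different leaf boxes. The binary tree therefore has at least $2|Y|+1$ leaves, and hence at least $4|Y|+1$ nodes. Now apply (2). □

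**Proof of Statement 2:** Consider a node at which the fixed variables leave capacity $\rho\ge0$. If two or more variables are free, the branching variable $x_i$ ranges over $[0,\rho/a_i]$, so the children are $x_i=0,\dots,\lfloor\rho/a_i\rfloor$. If only one is free, the node is a single fractional point and has no children.

Since $ay^-<a_0$, we can therefore follow the coordinates of $y^-$ from the root down to a leaf, where $n-1$ of them are fixed. If two distinct such points reached the same leaf, they would differ in exactly one coordinate. Their values of $ax$ would then differ by at least $a_1$, contrary to (3). So there are at least $|Y|$ leaves in addition to the root, and (2) applies again. □

Only Statements 1 and 2 are needed for the exponential bound.

**Proof of Statement 3:** As $a_0/a_i>1$, we have $2\le m_i\le2a_0/a_i$. The grid $G=\prod_i\{0,\dots,m_i-1\}$ has $B$ points and contains every $x\in\mathbb{Z}^n_+$ with $ax\le a_0$.

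Under binary branching, the leaf boxes have distinct lower corners. The parent box of a leaf meets $P$, so its lower corner is in $G$. Passing to the leaf changes at most one coordinate $l_i$ of this corner, to a value at most $m_i$. Hence there are at most $B+\sum_iB/m_i\le(1+n/2)B$ leaves, and $\mathrm N<(n+2)B$.

Under integer branching, each node at depth $d$ agrees in its fixed coordinates with at least $2^{n-d}$ points of $G$. No point of $G$ agrees with two nodes of the same depth. Hence $\mathrm N\le\sum_{d=0}^{n-1}2^{d-n}B<B$.

Finally, $2^{i-1}/i$ equals $1$ for $i=1,2$ and is at least $4/3$ for $i\ge3$. So

$$U=\prod_{i=1}^n\frac{2^{i-1}}{i}\cdot\frac{2a_0}{a_i}\ \ge\ \left(\frac43\right)^{n-2}B\ \ge\ \frac{n+2}{4}\,B\ \ge\ B.\qquad\square$$

## 5 Decomposable knapsacks

Let $a=pM+r$, where $p\in\mathbb{Z}^n_{>0}$, $M\in\mathbb{Z}_{>0}$, and $r\in\mathbb{Z}^n$ is not a real multiple of $p$. The variables are still indexed so that $a_1\le\dots\le a_n$. Put

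$$\alpha=M+\min_i\frac{r_i}{p_i},\qquad\beta=M+\max_i\frac{r_i}{p_i},\qquad\delta=\beta-\alpha>0,$$

so that $\alpha p_i\le a_i\le\beta p_i$ for all $i$. Note that $\delta$ does not depend on $M$. We assume that $\gcd(a_1,\dots,a_n)=1$, and that $M$ is large enough to make $\alpha>\delta+1$.

Let $t$ be the largest integer with $t\delta<\alpha-1$. Then $t\ge(\alpha-\delta-1)/\delta>0$. Every $x\in\mathbb{Z}^n_+$ has either $px\le t$, which gives $ax\le t\beta$, or $px\ge t+1$, which gives $ax\ge(t+1)\alpha$. The open interval between these two bounds has length $\alpha-t\delta>1$. It therefore contains an integer, and this integer is not a value of $ax$. Thus $F(a)>t\beta$, and

$$\frac{F(a)}{a_i}>\frac{t}{p_i}\ge\frac{\alpha-\delta-1}{\delta\,p_i}\qquad(i=1,\dots,n).\tag{4}$$

This gives the main result of [9] in explicit form.

**Theorem 5.1.** *Let $a=pM+r$ satisfy the assumptions above, and let $a_0=F(a)$. Set $c=4$ for binary branching and $c=1$ for integer branching. Every run of BBIPFeas on (1) has*

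$$\mathrm N\ \ge\ \frac{c\,(\alpha-\delta-1)^{n-1}}{(n-1)!\;\delta^{\,n-1}\,p_2\cdots p_n}.\tag{5}$$

*For fixed $p$ and $r$, this bound has order $M^{n-1}$. Moreover, for each $n\ge2$ there is an instance of (1), with all data below $4n^4$, on which every run has $\mathrm N\ge c\,2^{n-1}$. Hence the number of nodes is exponential in the number of variables in the worst case.*

**Proof:** To obtain (5), substitute (4) into the bound $\mathrm N\ge cV$ of Theorem 4.1.

For the second claim, take $p_i=1$, $r_i=i-1$ and $M=2n^2$. Then $(\alpha-\delta-1)/\delta=(2n^2-n)/(n-1)\ge2n$, so (5) gives

$$\mathrm N\ge c\,\frac{(2n)^{n-1}}{(n-1)!}\ge c\,2^{n-1}.$$

Every integer from $M^2$ on is a nonnegative integer combination of $a_1=M$ and $a_2=M+1$. Hence $a_0=F(a)<M^2=4n^4$. □

The inequality derived in Section 5 of [9] is (5) with $\alpha-\delta-2$ in place of $\alpha-\delta-1$.

## 6 Analysis of the bounds

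The count by $Y$ loses nothing under integer branching. If we branch on $x_n,x_{n-1},\dots,x_2$ in this order, the leaves correspond exactly to the points of $Y$. So $|Y|$ is the minimum number of leaves. Kolpakov and Posypkin [8] showed that decreasing weight is likewise the best branching order for the 0–1 subset sum problem.

Other orders can be worse. For the infeasible equation $26x_1+49x_2=391$, integer branching produces $8$ leaves if it starts with $x_2$, and $16$ if it starts with $x_1$. The size of the tree is thus not independent of the branching order, contrary to a remark in Section 2 of [9]. Our proof makes no use of that remark.

Under binary branching, the bound $\mathrm N\ge4|Y|+1$ is attained when $n=2$. Branch on $x_2$ until the tree consists of the leaf $x_2\ge m_2$ and one node for each value $x_2=0,\dots,m_2-1$. One branching on $x_1$ then turns each of these $m_2=|Y|$ nodes into two leaves.

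The volume estimate (2) can be very accurate on decomposable instances. Take the example $a=(12223,12224,36672)$, $a_0=149389505$ of [2, 9]. Here $Y$ is defined by $y_2+3y_3\le12221$, so $|Y|=24{,}902{,}325$, while $V\approx24{,}892{,}140$.

## 7 Conclusions and Remarks

The lower bounds of [9] follow from the fact that the roundings in (3) need separate leaves, together with a volume estimate. The upper bounds follow by counting the points of a grid. Theorem 4.1 needs none of the coprimality assumptions made in [9].

Lemma 4.2 depends on the nodes being cut out by boxes, so the argument does not extend to cutting planes or to branching on hyperplanes. For the latter this is unavoidable. When $t\beta<a_0<(t+1)\alpha$ in Section 5, the single disjunction $px\le t\ \vee\ px\ge t+1$ already proves infeasibility, as observed in [10].
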